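# A SHORT EFFICIENCY PROOF FOR IMPORTANCE SAMPLING OF GAUSSIAN FIELDS WITH FINITELY MANY FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we revisit the estimator of Blanchet, Liu, and Yang (2010) for the probability that a large credit portfolio suffers a default. We give a short, elementary proof of their theorem that it is asymptotically efficient. The assumptions are theirs: the latent Gaussian field has finitely many factors, $\beta$-Hölder mean and loadings, and positive variance, and its compact domain in $\mathbb R^d$ satisfies a uniform volume condition. One inequality, valid for each sample path, replaces the conditioning, entropy bounds and Borell-TIS inequality of the original argument. At threshold $u$ it bounds the relative variance by $O(u^{2d/\beta})$ instead of $O(u^{4d/\beta})$, and the new exponent is the best possible for this class of fields.

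## 1 INTRODUCTION

### 1.1 Default probabilities in a latent factor field

Suppose that the obligors of a portfolio are indexed by a compact set $T\subset\mathbb R^d$, and that obligor $t$ defaults when a latent Gaussian variable $f(t)$ exceeds a threshold $u$. Some default then occurs with probability

$$w(u)=P(M>u),\qquad M=\sup_T f(t).$$

To estimate $w(u)$ for large $u$, Blanchet, Liu, and Yang (2010) weight the law of $f$ by the volume of the excursion set $\{t: f(t)>u-a/u\}$, where $a>0$ is fixed. Their main result (Theorem 4 there) says that the resulting estimator is asymptotically efficient under Conditions 1 and 2 below. The difficulty is that the estimator divides by this volume, which may be small.

Their proof conditions on the value of the field at a sampled location and separates two cases according to the overshoot. It controls the conditional field and its increments by entropy and Borell-TIS bounds, and converts the resulting tail estimate into a moment estimate. We keep one of their ideas, from the second case of their Lemma 3: the excursion set can be small only if $f$ falls quickly near its maximizer. However, we apply it path by path under the original measure. The Hölder constant of a path is controlled by the norm of the factor vector, and this norm is $O(u)$ outside an event much rarer than default. The second moment bound follows in a few lines.

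Their definition of efficiency is an exact limit for the logarithm of the variance, so it also calls for a lower bound on the variance. Their proof does not address this half. We obtain it from the same pathwise inequality and a change of variables.

The change of measure is developed for general Hölder fields by Adler, Blanchet, and Liu (2012), who derive a polynomial time algorithm by discretization. Li and Liu (2015) prove bounded relative variance under further assumptions, including a local expansion of the correlation and a variance that is constant or has a unique maximum. Li and Xu (2017) treat families of mean and variance functions simultaneously. These papers allow infinitely many factors, which we do not. For finite unions of events the denominator is a count of at least one, and the variance bound is immediate; see Adler, Blanchet, and Liu (2012) and Owen, Maximov, and Chertkov (2017). Our Lemma 1 is a continuous substitute for that fact.

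Section 2 gives the assumptions and some routine Gaussian bounds. Section 3 defines the estimator and proves the theorem. Section 4 contains two examples, on the sharpness of the exponent and on the role of the volume condition.

## 2 PROBLEM SETTING AND PRELIMINARIES

Write $m_{Leb}$ for Lebesgue measure, $|\cdot|$ for the $L_1$ norm on $\mathbb R^d$, and $B(t,r)=\{s\in T:|s-t|<r\}$. Following Blanchet, Liu, and Yang (2010), we assume that the following hold for some $\kappa_0,\kappa,\delta,\varepsilon_0>0$ and $\beta\in(0,1]$.

1. The set $T\subset\mathbb R^d$ is compact with non-empty interior, and $m_{Leb}(B(t,r))\ge\kappa_0r^d$ whenever $t\in T$ and $0<r\le\delta$.

2. The field has the form
$$f(t)=\mu(t)+\sum_{i=1}^m\sigma_i(t)Z_i,$$
where $Z=(Z_1,\dots,Z_m)$ is a standard Gaussian vector. Each $g\in\{\mu,\sigma_1,\dots,\sigma_m\}$ satisfies $|g(s)-g(t)|\le\kappa|s-t|^\beta$ for $|s-t|<\delta$. The standard deviation $\sigma(t)=(\sum_i\sigma_i^2(t))^{1/2}$ lies in $(\varepsilon_0,\varepsilon_0^{-1})$.

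The original Condition 1 refers to all sufficiently small radii. We have made explicit that the range of radii does not depend on $t$. The original proof uses the condition in this way, and Example 5 shows that the theorem is false otherwise.

Throughout, $a>0$ is fixed, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^m$, and

$$\gamma=u-a/u,\qquad k=d/\beta,\qquad H=1+\|Z\|.$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $a$, $T$, $\mu$ and the $\sigma_i$, but not on $u$, $t$ or $Z$. All estimates are asserted for $u$ above a deterministic threshold.

### 2.1 The efficiency criterion

**Definition 1.** *An estimator $L$ of $w(u)$ is asymptotically (or weakly) efficient if it is unbiased and*

$$\lim_{u\to\infty}\frac{\log Var(L)}{\log w^2(u)}=1.$$

### 2.2 Elementary Gaussian bounds

The Cauchy-Schwarz inequality gives $M\le\max_T\mu+\|Z\|/\varepsilon_0$, so

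$$\|Z\|\ge\varepsilon_0u/2\quad\text{on }\{M>u\}.\tag{1}$$

Thus $P(f(t)>u)\le w(u)\le P(\|Z\|\ge\varepsilon_0u/2)$ for any $t$, and hence

$$e^{-Cu^2}\le w(u)\le e^{-cu^2}.\tag{2}$$

Since $E(H^ke^{H^2/4})<\infty$, the lower bound in (2) lets us fix a constant $R$ so large that

$$P(H>Ru)\le E(H^k;H>Ru)\le e^{-R^2u^2/4}E(H^ke^{H^2/4})=o(w(u)).\tag{3}$$

Finally, let $x=(u-\mu(t))/\sigma(t)$ and $h=a/(u\sigma(t))$. Uniformly in $t$, we have $x\to\infty$, $h\to0$ and $xh\le2a/\varepsilon_0^2$. The standard normal tail satisfies $\bar\Phi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$, so

$$P(f(t)>\gamma)=\bar\Phi(x-h)\le2e^{xh}\bar\Phi(x)\le CP(f(t)>u)\le Cw(u).\tag{4}$$

## 3 EFFICIENCY OF THE IMPORTANCE SAMPLING ESTIMATOR

### 3.1 The change of measure

Let $V=m_{Leb}\{t\in T:f(t)>\gamma\}$. By Fubini's theorem and (4),

$$0<EV=\int_TP(f(t)>\gamma)\,dt\le Cw(u).\tag{5}$$

The sampling measure and the estimator, given in equations (8) and (11) of Blanchet, Liu, and Yang (2010), are

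$$\frac{dQ}{dP}=\frac{V}{EV},\qquad L=\frac{EV}{V}\,I(M>u).\tag{6}$$

We write $E^Q$ and $Var^Q$ for moments under $Q$, and reserve $E$ for $P$. Continuity of $f$ and Condition 1 give $V>0$ on $\{M>u\}$. Therefore

$$E^QL=w(u),\qquad E^QL^2=EV\cdot E(V^{-1};M>u).\tag{7}$$

The second identity is standard; compare equation (6.2) of Adler, Blanchet, and Liu (2012). It lets us work entirely under $P$.

### 3.2 Volume of the excursion set and efficiency analysis

Let $u'=u-a/(2u)$ be the midpoint of $\gamma$ and $u$. The first lemma is the pathwise inequality.

**Lemma 1.** *Under Conditions 1 and 2, for large $u$, every sample path with $M>u'$ satisfies $V\ge c\,(uH)^{-k}$.*

*Proof of Lemma 1.* By Condition 2, for $|s-t|<\delta$,

$$|f(s)-f(t)|\le\kappa\Big(1+\sum_i|Z_i|\Big)|s-t|^\beta\le\kappa\sqrt m\,H\,|s-t|^\beta.$$

Define $r$ by $\kappa\sqrt m\,Hr^\beta=a/(2u)$. Since $H\ge1$, we have $r\le\delta$ once $u$ exceeds a deterministic threshold. Let $t^*$ maximize $f$. On $B(t^*,r)$ we have $f\ge M-a/(2u)>\gamma$, so Condition 1 gives $V\ge\kappa_0r^d=c\,(uH)^{-k}$. □

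The second lemma is needed only for the lower bound on the variance. Its proof compares the Gaussian measure of a set with that of a dilate, a classical device (see, for instance, Landau and Shepp 1970).

**Lemma 2.** *Under Conditions 1 and 2, $P(u'<M\le u)\ge c\,w(u)$ for large $u$.*

*Proof of Lemma 2.* Write $\{M>u\}=\{Z\in S\}$ with $S\subset\mathbb R^m$, and put $\lambda=1-a/(4u^2)$. If $f(t)>u$, then replacing $Z$ by $\lambda Z$ changes this value to

$$\lambda f(t)+(1-\lambda)\mu(t)>u-(1-\lambda)(u-\mu(t))\ge u',$$

because $u-\mu(t)\le2u$. Hence $M>u'$ whenever $Z\in\lambda S$. A change of variables, followed by (1) and $1-\lambda^2\ge a/(4u^2)$, gives

$$P(M>u')\ge P(Z\in\lambda S)=\lambda^mE\big(e^{(1-\lambda^2)\|Z\|^2/2};Z\in S\big)\ge\lambda^me^{a\varepsilon_0^2/32}\,w(u).$$

Since $\lambda^m\to1$, the right side is at least $(1+c)w(u)$. Subtracting $w(u)$ proves the claim. □

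We can now prove Theorem 4 of Blanchet, Liu, and Yang (2010), with explicit rates.

**Theorem 3.** *Assume Conditions 1 and 2 and fix any $a>0$. The estimator $L$ in (6) is unbiased for $w(u)$ and, for all large $u$,*

$$c\,u^{-2d/\beta}w^2(u)\le Var^Q(L)\le E^QL^2\le C\,u^{2d/\beta}w^2(u).\tag{8}$$

*In particular, $L$ is asymptotically efficient.*

*Proof of Theorem 3.* Unbiasedness is part of (7). By (7), (5) and Lemma 1, and then (3),

$$
\begin{aligned}
E^QL^2&\le Cw(u)\,u^k\,E(H^k;M>u)\\
&\le Cw(u)\,u^k\big[(Ru)^kw(u)+E(H^k;H>Ru)\big]\le Cu^{2k}w^2(u).
\end{aligned}
$$

For the lower bound, let $D=\{u'<M\le u,\ H\le Ru\}$. Lemma 2 and (3) give $P(D)\ge cw(u)$. On $D$ we have $L=0$ and, by Lemma 1, $V\ge cu^{-2k}$. Using (5),

$$Var^Q(L)\ge w^2(u)\,Q(D)=w^2(u)\frac{E(V;D)}{EV}\ge cu^{-2k}w^2(u).$$

This proves (8), so $\log Var^Q(L)=\log w^2(u)+O(\log u)$. By (2), $|\log w^2(u)|\ge cu^2$, and the limit in Definition 1 follows. □

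## 4 EXAMPLES

Neither example is used in the proof above. The first shows that the upper exponent in (8) cannot be reduced for any $d$, $\beta$ or $a$. In particular, Conditions 1 and 2 do not imply bounded relative variance.

**Example 4 (a cusp and a plateau).** Let $T=[0,1]^d\cup[2,3]^d$. Set $f(t)=Z_1/(1+|t|^\beta)$ on the first cube and $f(t)=-Z_1$ on the second. Conditions 1 and 2 hold, $M=|Z_1|$, and $w(u)=2\bar\Phi(u)$.

The second cube alone gives $EV\ge w(u)/2$. The event $\{u<Z_1<u+1/u\}$ has probability asymptotic to $(1-e^{-1})w(u)/2$. On this event, $f(t)>\gamma$ forces $|t|^\beta<(1+a)/(u\gamma)$, so $V\le Cu^{-2d/\beta}$. By (7),

$$Var^Q(L)=E^QL^2-w^2(u)\ge c\,u^{2d/\beta}w^2(u).$$

**Example 5 (a non-uniform volume condition).** Let $f(t)=Z_1\cos t+Z_2\sin t$ on the compact set

$$T=[-1,0]\cup\bigcup_{n\ge1}J_n,\qquad J_n=\big[2^{-n},\,2^{-n}+e^{-64^n}\big].$$

Condition 2 holds. Also $m_{Leb}(B(t,r))\ge r$ for all $r$ below a positive threshold that depends on $t$.

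Take $u=4^n$ with $n$ large, and put $s=t-2^{-n}$. Then $f(t)=X\cos s+Y\sin s$, where $X$ and $Y$ are independent standard normal variables. On the event $F=\{u<X<u+1/u,\ |Y|<1\}$ we have $M>u$. For $t\in T\setminus J_n$ we have $u^{-1/2}/4\le|s|\le2$, and so $\cos s\le1-s^2/4$ and $|s|\le us^2/8$. On $F$, such $t$ therefore satisfy

$$f(t)\le u+\frac1u-\frac{us^2}{8}\le u+\frac1u-\frac1{128}<\gamma.$$

Thus $V\le m_{Leb}(J_n)=e^{-u^3}$ on $F$. Both $P(F)$ and $EV$ exceed $e^{-u^2}$. The identities (7) still hold and give $E^QL^2\ge e^{u^3-2u^2}$, so the variance diverges along $u=4^n$.
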